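# The Exact Signal Threshold for Bayesian Model Selection with Zellner–Siow and Poisson Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Womack studied Gaussian regression with a modified Zellner–Siow prior on the coefficients and a Poisson prior on model size. Suppose there are $p\sim fn$ predictors with $0<f<1$, the normalized Gram matrix has smallest eigenvalue at least $\zeta$, and the signal-to-noise ratio is bounded. Suppose also that the $s\sim tn/\log n$ true coefficients have squares at least $C_2\sigma^2/s$. At $t=1$ they require $\zeta C_2>10$. We show that the highest posterior model is consistent for every such design if $\zeta C_2>\max\{8t,\,e^{2t}-1\}$, and inconsistent for some such design if the inequality is reversed. Thus 10 can be lowered to 8, and no selection procedure can go lower. For $s\to\infty$ with $s=o(n/\log n)$, we find the exact worst-case threshold for the posterior probability of the true model to tend to one. Finally, let $p\ge n$ and $s\log p=o(n)$, with model sizes and the eigenvalue condition limited to a small multiple of $n/\log p$. The same threshold is sufficient if $s\log^3p/(n\log^2n)\to0$. If this ratio diverges, no constant multiple of it is sufficient, even for restricted isometry designs.

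## 1 Introduction

Consider the regression model
$$y=\alpha\mathbf 1+X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$
with a fixed design $X\in\mathbb R^{n\times p}$ and unknown $\sigma$. The aim is to find $T=\{i:\beta_i\ne0\}$, whose size is $s$. This paper asks how small $\beta_{\min}=\min_{i\in T}|\beta_i|$ can be if the posterior is to find $T$ on every design with eigenvalues bounded below.

The benchmark order is $\sigma\sqrt{\log p/n}$ [5]. Under design conditions it is attained, up to constants, by $\ell_0$ penalties [6] and by complexity priors [7, 8]. The exact constants we know of concern special designs: the sequence model [9], certain sparse Gram matrices [10], and independent Gaussian columns [11].

Yang and Womack [1] combine the Maruyama–George form [3] of the Zellner–Siow prior [2] with the Poisson model prior of [4]. For $s=n/\log n$, they rule out models that omit a true predictor by assuming $\beta_{\min}^2\ge C_2\sigma^2/s$ with $C_2>10/\zeta$. Their prior charges about
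$$\Lambda=\log\big(p\sqrt{n/s}\big)$$
for each predictor. This can be as small as $(1+o(1))\log p$, which is what the best spurious predictor gains in log likelihood. Spurious predictors are then almost free, and a group of them may imitate a true one.

The closest general result is that of Rognon-Vael, Rossell and Zwiernik [13, Theorem 3.3], who build on Rossell [12]. For known $\sigma$ and an $\ell_0$ penalty $\Lambda>\log(p-s)$, their condition requires
$$\frac{n\rho(X)\beta_{\min}^2}{\sigma^2}>\frac{6}{1-\log(p-s)/\Lambda}\,\big(\sqrt{2\log s}+\sqrt{2\Lambda}\big)^2 ,$$
where $\rho(X)\ge\zeta$ is an eigenvalue of partial Gram matrices. The leading factor exceeds 6, and it diverges when $\Lambda\sim\log p$, as in [1]. For $p>n$, the analysis of the extended BIC in [14] needs $n\beta_{\min}^2/\sigma^2\gg s\log p$.

We show that in the setting of [1], with $\zeta$ in place of $\rho(X)$, the correct leading factor is 1. When $s\asymp n/\log n$, the unknown variance imposes one further condition, which we also find exactly. Section 2 states these results. Section 3 determines how far they extend to $p\ge n$. Section 4 concludes, and Section 5 contains the proofs.

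### 1.1 Notation

For $A\subset\{1,\dots,p\}$, $M_A$ is the model with the intercept and the predictors in $A$, and $R_A^2$ is its coefficient of determination. We put
$$w_A=\frac{\Pr(M_A\mid y)}{\Pr(M_T\mid y)},\qquad b=\frac{\sqrt n\,\beta_{\min}}{\sigma}.$$
Sampling probability and expectation are $\mathbb P$ and $\mathbb E$. Limits of random variables are in $\mathbb P$-probability as $n\to\infty$. The positive constants $c$ and $C$ may change from line to line.

## 2 Main results

### 2.1 Mixture of $g$-priors and the Bayes factor

Under $M_A$ with $|A|=a$, let $\pi(\alpha,\sigma^2)\propto\sigma^{-2}$ and $\beta_A\sim N(0,g\sigma^2(X_A'X_A)^{-1})$. Give $1/g$ the Beta-prime distribution with parameters $1/2$ and $(n-a-2)/2$. The Bayes factor against the null model is then proportional to
$$\Gamma\Big(\frac{a+1}2\Big)\Gamma\Big(\frac{n-a-1}2\Big)(1-R_A^2)^{-(n-a-2)/2}.$$
This is the formula of [1], with the intercept counted in the dimension.

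### 2.2 Model prior

The model size has a Poisson prior with fixed rate $\lambda>0$, truncated at a level $L$. Models of equal size are equally likely. For $a=|A|\le L$ this gives
$$\Pr(M_A\mid y)\propto\phi(a)\,(1-R_A^2)^{-(n-a-2)/2},\qquad \phi(a)=\lambda^a(p-a)!\,\Gamma\Big(\frac{a+1}2\Big)\Gamma\Big(\frac{n-a-1}2\Big).\tag{1}$$

### 2.3 Assumptions

**Assumption 1 (Design).** The columns of $X$ are centered and have squared norm $n$. For a fixed $\zeta\in(0,1]$, the smallest eigenvalue of $X_B'X_B/n$ is at least $\zeta$ whenever $|B|\le2L$.

**Assumption 2 (Mean structure).** $\|X_T\beta_T\|^2=O(n\sigma^2)$.

**Assumption 3 (Growth rates).** We have $s\ge1$, and one of the following settings holds.

- **(A)** $L=p$, $\;p/n\to f\in(0,1)$, and $s=O(n/\log n)$.
- **(B)** $p\ge n$, $\;2s\le L\le n/\log p$, and $s\log p=o(n)$.

**Remark 1.** Setting (A) is that of [1]. We need no bound on the largest eigenvalue. We also do not use Assumption 1(iii) of [1], which bounds an expected Gaussian maximum by a multiple of $\sqrt{\log\log n}$. That assumption cannot hold together with Assumption 1 in setting (A). The residuals of the columns $x_j/\sqrt n$, $j\notin T$, after regression on $X_T$ are $\sqrt{2\zeta}$-separated, so Sudakov's minoration makes the expectation at least $c\sqrt{\zeta\log n}$.

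### 2.4 Results

**Theorem 1.** Consider setting (A) with $s\log n/n\to t\in(0,\infty)$, and fix $C_2>0$.

(i) Suppose that Assumptions 1 and 2 hold, that $\beta_{\min}^2\ge C_2\sigma^2/s$, and that
$$\zeta C_2>\max\{8t,\;e^{2t}-1\}.$$
Then $\sum_{A\not\supseteq T}w_A\to0$ and $\max_{A\ne T}w_A\to0$. In particular, $M_T$ is the highest posterior model with probability tending to one.

(ii) If $\zeta C_2<\max\{8t,e^{2t}-1\}$, there are designs and coefficients satisfying Assumptions 1 and 2, with $\beta_{\min}^2=C_2\sigma^2/s$, for which $\max_{A\subsetneq T}w_A\to\infty$.

(iii) If $\zeta C_2<8t$, then for every selection procedure, the smallest probability of recovering $T$ over such designs and coefficients tends to zero.

*Proof.* See Section 5. ∎

At $t=1$ the threshold is 8. The two branches cross at $t\approx1.17$, and below this point the posterior mode has the best worst-case constant of any procedure, without knowing $s$, $\sigma$ or $\zeta$. The second branch is a cost of the prior: thresholding the full least squares estimate at $\sigma\sqrt{2\log p/(\zeta n)}$ succeeds whenever $\zeta C_2>8t$.

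At this growth rate we do not claim that $\Pr(M_T\mid y)\to1$, because the overfitted models can keep some posterior mass collectively [1, Section 3]. That obstruction disappears for smaller $s$. Define
$$b_*=\frac{\sqrt{2\log s}+\sqrt{2\Lambda}}{\sqrt\zeta}.$$

**Theorem 2.** Consider setting (A) with $s=o(n/\log n)$, and fix $\delta\in(0,1)$.

(i) Under Assumptions 1 and 2, if $b\ge(1+\delta)b_*$, then $\Pr(M_T\mid y)\to1$.

(ii) If $s\to\infty$ and $0<b\le(1-\delta)b_*$, there are designs and coefficients satisfying Assumptions 1 and 2, with this value of $b$, for which $\Pr(M_T\mid y)\to0$.

*Proof.* See Section 5. ∎

For example, if $s=n^d$ with $0<d<1$, then $\zeta b_*^2\sim(\sqrt{2d}+\sqrt{3-d})^2\log n$. The signal assumption of [1] asks for $b^2$ of order $n^{1-d}$.

## 3 More predictors than observations

The case $p>n$ is left open in [1]. In setting (B), write
$$D=\frac{\log p}{\log n},\qquad \Psi=\frac{sD^2}{L},\qquad \Psi_0=\min\{\Psi,D,L\}.$$

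**Theorem 3.** Consider setting (B), and fix $\zeta,\delta\in(0,1)$. There are positive constants $C_3$, $c_0$ and $c_1$, not depending on $\delta$, with the following properties.

(i) Under Assumptions 1 and 2, if $b\ge(1+\delta)b_*+C_3\sqrt{\Psi\log p}$, then $\Pr(M_T\mid y)\to1$.

(ii) If $L\log p\le c_0n$, the statement of Theorem 2(ii) holds in this setting.

(iii) Suppose that $L\log p\le c_0n$, $\;\Psi_0\to\infty$, and $0<b\le c_1\sqrt{\Psi_0\log p}$. Let every true coefficient equal $\sigma b/\sqrt n$. Then there are designs satisfying Assumption 1 for which $\Pr(M_T\mid y)\to0$. They can be chosen so that all eigenvalues of $X_B'X_B/n$, $|B|\le2L$, lie in $[\zeta,2-\zeta]$.

*Proof.* See Section 5. ∎

The example in (iii) has orthogonal true predictors. It therefore satisfies Assumption 2 whenever $sb^2=O(n)$, and in particular when $b^2=O(\log p)$ or $L\ge sD$. If $L\ge sD$, then $\Psi_0=\Psi$, so the order of the extra term in (i) cannot be improved when $\Psi\to\infty$.

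The example works as follows. Dropping one true predictor gains $\log p$ in log posterior, while adding a well-chosen spurious one has a net cost of only $O(\log n)$. About $D$ spurious predictors can thus be exchanged for each true one. Each needs only a very small correlation with the signal they replace.

**Corollary 1.** Let $p\ge n$, $\;s\log p=o(n)$, $\;\zeta<1$ and $L=\lfloor c_0n/\log p\rfloor$.

- If $s\log^3p/(n\log^2n)\to0$, then $b\ge(1+\delta)b_*$ gives $\Pr(M_T\mid y)\to1$ under Assumptions 1 and 2.
- If $s\log^3p/(n\log^2n)\to\infty$, then for every fixed $C$ there are designs and coefficients satisfying these assumptions, with $b=Cb_*$, for which $\Pr(M_T\mid y)\to0$.

*Proof.* The ratio is of the order of $\Psi$, and $b_*^2\asymp\log p$. Since $L/s\to\infty$, divergence of $\Psi$ forces $D\to\infty$, and hence $\Psi_0\to\infty$. Apply Theorem 3(i) with $\delta/2$, and Theorem 3(iii). ∎

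For a true model of bounded size, the transition is at $\log p\asymp n^{1/3}(\log n)^{2/3}$.

## 4 Conclusion

For the procedure of [1], the signal constant 10 can be replaced by 8 and by nothing smaller. For growing true models, the same argument gives the exact worst-case threshold at slower growth rates. In the setting of Corollary 1, that threshold remains valid when $s\log^3p\ll n\log^2n$ and fails when $s\log^3p\gg n\log^2n$.

These are worst-case results, and a particular design may need less signal. We have not treated equality in the thresholds or the exact constant for bounded $s$. The bounds of Theorem 3 need not match when $L<sD$.

## 5 Appendix

Project out the intercept, divide $y$ by $\sigma$, and divide the columns by $\sqrt n$. Then $y=X_T\theta+\epsilon$ in $\mathbb R^{n-1}$, with unit columns, standard Gaussian noise, and $\min_i|\theta_i|=b$. Let $H_A$ be the projection onto the span of $X_A$, and set
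$$\mathrm{RSS}_A=\|(I-H_A)y\|^2,\qquad r_A=\mathrm{RSS}_A/\|y\|^2,\qquad m=p-s,\qquad \nu=n-1-s.$$

Throughout, $K\subset T$ has size $k$ and $S\subset T^c$ has size $l\le L$. Write $P_S=H_{T\cup S}-H_T$ and $z_S=(I-H_{T\cup S})\epsilon$. We define $w_{T\cup S}$ by (1) even if $s+l>L$.

All statements are for large $n$. Then $\log s\le\log p\le\Lambda\le2\log p$ and $s\Lambda=O(n)$. Since $\Gamma(x+\frac12)/\Gamma(x)\asymp\sqrt x$ for $x\ge c$,
$$\frac{\phi(a+1)}{\phi(a)}\asymp\frac1{p-a}\sqrt{\frac{a+1}n}\qquad\text{uniformly for }0\le a<\min\{p,2L\}.\tag{2}$$

### 5.1 Lemmas

Assumptions 1–3 are in force in this subsection and the next.

**Lemma 1.** There are an event $\mathcal E$ with $\mathbb P(\mathcal E)\to1$ and variables $\tilde w_S\ge0$, each a function of $\|P_Sy\|$ and $\|z_S\|$, with the following properties.

(a) $\sum_{|S|=l}\mathbb E\tilde w_S\le\mu^l/\sqrt{l!}$, where $\mu^2=Cs\log p/n=O(1)$.

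(b) If $\tilde w_S>0$, then $\|z_S\|^2\le n+n^{2/3}$ and $\|P_Sy\|^2\le Cl\log p$.

(c) On $\mathcal E$, for all $S$, we have $w_{T\cup S}\le\tilde w_S$ and $1/r_{T\cup S}\le C\exp(Cl\log p/n)$.

(d) In setting (A), $\max_{S\ne\emptyset}w_{T\cup S}\to0$.

*Proof.* Let $h=(\nu-l)/2\ge cn$ and $Y_S=(\mathrm{RSS}_T/\mathrm{RSS}_{T\cup S})^h$. By (1), (2), $r_T\le1$ and $s+i\le2si$,
$$w_{T\cup S}\le\frac{(Cs/n)^{l/2}}{\binom ml\sqrt{l!}}\,Y_S.\tag{3}$$
Let $\tilde w_S$ be the right side multiplied by the indicator of $\{Y_S\le p^{2l},\ \mathrm{RSS}_T\le n+n^{2/3}\}$. It has the stated form because $\mathrm{RSS}_T=\|P_Sy\|^2+\|z_S\|^2$. Part (b) follows from $\|P_Sy\|^2\le\mathrm{RSS}_T\,h^{-1}\log Y_S$.

For $l\ge1$, the ratio $\mathrm{RSS}_{T\cup S}/\mathrm{RSS}_T$ is Beta$(h,l/2)$. With $q=1-1/\log p$,
$$\mathbb EY_S^q=\frac{\Gamma(h+l/2)\,\Gamma((1-q)h)}{\Gamma(h)\,\Gamma((1-q)h+l/2)}\le(C\log p)^{l/2}.$$
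On $\{Y_S\le p^{2l}\}$ we have $Y_S\le e^{2l}Y_S^q$, which gives (a). Markov's inequality gives
$$\sum_{S\ne\emptyset}\mathbb P(Y_S>p^{2l})\le\sum_{l\ge1}\big(C\sqrt{\log p}/p\big)^l\to0.$$
Let $\mathcal E$ be the event that $Y_S\le p^{2l}$ for all $S$, that $|\mathrm{RSS}_T-\nu|\le n^{2/3}$, and that $\|y\|^2\le Cn$. Then (c) holds.

For (d), parts (a) and (c) reduce the claim to each fixed $l\ge1$. For $x\ge1$, the density of $\log Y_S$ at $x$ is at most
$$C_l\{h(1-e^{-x/h})\}^{l/2-1}e^{-x}\le C_l'\,x^{(l-1)/2}e^{-x}.$$
By (3), $w_{T\cup S}>\varepsilon$ requires $Y_S\ge c\binom ml(\log n)^{l/2}$. The union bound over $|S|=l$ is therefore $O((\log n)^{-1/2})$. ∎

Next define
$$V=(X_T'X_T)^{-1},\qquad W=\zeta^{-1}I-V,\qquad G=VX_T'X_{T^c},\qquad \tilde X=(I-H_T)X_{T^c}.$$
Then $0\preceq W\preceq\zeta^{-1}I$. Since $\tilde X\gamma=X_{T^c}\gamma-X_TG\gamma$, Assumption 1 gives
$$\zeta\big(\|G\gamma\|^2+\|\gamma\|^2\big)\le\|\tilde X\gamma\|^2\quad\text{if $\gamma$ has at most $L$ nonzero entries.}\tag{4}$$

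Put $\kappa=0$ in setting (A) and $\kappa=L^{-1/2}$ in setting (B). The next lemma produces vectors like those used to debias the Lasso [15]. Its first step is Maurey's sampling argument, as used in [16].

**Lemma 2.** For every $\xi\in\mathbb R^T$ there is a vector $v(\xi)$, orthogonal to the columns of $X_T$, such that $\|v(\xi)\|^2\le\xi'W\xi$ and
$$|\langle\xi,G\gamma\rangle-\langle v(\xi),\tilde X\gamma\rangle|\le\kappa\sqrt{\xi'W\xi}\;\|\gamma\|_1\qquad\text{for all }\gamma.$$

*Proof.* We first show that, for all $\psi$ and $\gamma$,
$$\|X_T\psi+X_{T^c}\gamma\|^2+\kappa^2\|\gamma\|_1^2\ge\zeta\|\psi\|^2.\tag{5}$$
In setting (A) this follows from Assumption 1. In setting (B), let $\bar\gamma$ be the average of $L$ independent vectors, each equal to $\|\gamma\|_1\operatorname{sgn}(\gamma_j)$ times the $j$th coordinate vector with probability $|\gamma_j|/\|\gamma\|_1$. Assumption 1 gives $\|X_T\psi+X_{T^c}\bar\gamma\|^2\ge\zeta\|\psi\|^2$. The expectation of this squared norm is at most the left side of (5).

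Now take $\psi=V\xi-G\gamma$, and use $\zeta\|\psi\|^2\ge2\langle\xi,\psi\rangle-\|\xi\|^2/\zeta$. Then (5) yields
$$-2\langle\xi,G\gamma\rangle\le\xi'W\xi+\|\tilde X\gamma\|^2+\kappa^2\|\gamma\|_1^2.$$
Optimizing over real multiples of $\gamma$ gives
$$|\langle\xi,G\gamma\rangle|\le\sqrt{\xi'W\xi}\,\big(\|\tilde X\gamma\|+\kappa\|\gamma\|_1\big).$$
By the Hahn–Banach theorem, a linear functional dominated by a sum of two seminorms is a sum of two functionals, one dominated by each. The first has the form $\langle v(\xi),\tilde X\gamma\rangle$, with $v(\xi)$ in the range of $\tilde X$ and of the required norm. ∎

The last lemma assigns to each set $K$ a subset taken from a short list, in the spirit of the Kleitman–Winston algorithm [17]. Write $1_K$ for the indicator vector of $K$.

**Lemma 3.** Let $\eta\in(0,1)$, $R\ge1$ and $k\ge1$, and let $J\subset T$ have $|J|\le Rk$. There is a family $\mathcal F(J)$ of at most $(C_{\eta,\zeta}R)^k$ sets, each of size at most $k$, with the following property. For every $K\subset T$ of size $k$, some $K'\in\mathcal F(J)$ satisfies
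$$K\cap J\subset K'\subset K,\qquad 1_{K'}'W1_{K'}\le1_K'W1_K+\eta k.$$

*Proof.* Let $\tau=\eta\zeta/4$. For $|B|\le k$ we have $\|W1_B\|\le\sqrt k/\zeta$. Hence $N(B)=\{i:|(W1_B)_i|>\tau\}$ has at most $k/(\zeta\tau)^2$ elements.

Set $K_0=K\cap J$ and $K_{j+1}=K_j\cup(K\cap N(K_j))$. Stop at the first $j$ with $|K_{j+1}\setminus K_j|\le\tau^2k$, and let $K'=K_j$. Necessarily $j\le\tau^{-2}$. Splitting $K\setminus K'$ into $K\setminus K_{j+1}$ and $K_{j+1}\setminus K_j$ gives
$$|1_{K\setminus K'}'W1_{K'}|\le\tau k+\tau k/\zeta\le\eta k/2.$$
Since $W\succeq0$, this proves the required inequality.

Let $\mathcal F(J)$ consist of all possible outputs. There are at most $(eR)^k$ choices of $K_0$, and at most $2^{k/(\zeta\tau)^2}$ choices at each later step. ∎

### 5.2 Proofs of the upper bounds

We prove part (i) of all three theorems together, taking $\Psi=0$ in setting (A). In each case
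$$b\ge(1+\delta)b_*+C_3\sqrt{\Psi\log p}\tag{6}$$
for some $\delta\in(0,1)$. In Theorem 1 this holds because $b^2\ge C_2n/s\sim(C_2/t)\log n$ and $b_*^2\sim8\zeta^{-1}\log n$.

Lemma 1 handles the models containing $T$: use (d) for Theorem 1, and (a) and (c) with $\mu\to0$ for Theorems 2 and 3. It remains to show that $\sum_{A\not\supseteq T}w_A\to0$.

By changing the signs of columns, assume $\theta_i\ge b$ for all $i\in T$. Write $A=(T\setminus K)\cup S$ with $k\ge1$, and put
$$\rho_A=(H_{T\cup S}-H_A)y,\qquad Q=\|\rho_A\|^2=\mathrm{RSS}_A-\mathrm{RSS}_{T\cup S}.$$
By (1),
$$\frac{w_A}{w_{T\cup S}}=\frac{\phi(s+l-k)}{\phi(s+l)}\;r_{T\cup S}^{-k/2}\Big(1+\frac Q{\|z_S\|^2}\Big)^{-(\nu-l+k-1)/2}.\tag{7}$$
Use (2), the bound $s!/(s-k)!\ge(s/e)^k$, and Lemma 1(c). On $\mathcal E$ they give
$$w_A\le\tilde w_S\exp\Big\{k\Lambda+Ck+\frac{Ckl\log p}n\Big\}\Big(1+\frac Q{\|z_S\|^2}\Big)^{-(\nu-l)/2}.\tag{8}$$

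#### 5.2.1 Many spurious predictors

Since $l\le n$ and $\binom sk\le e^{k\Lambda}$, the sum of (8) over $|K|=k$ is at most $\tilde w_Se^{C'k\Lambda}$ for a constant $C'$. Define
$$\Delta_k=\log(kn/s),\qquad l_k=4(C'+1)\,k\Lambda/\Delta_k.$$
Note that $\Delta_k\ge\log(n/s)\to\infty$. For $l>l_k$ we have $e\mu^2/l\le C\Delta_ke^{-\Delta_k}\le e^{-\Delta_k/2}$. Lemma 1(a) then gives
$$\sum_{|S|>l_k}\mathbb E\tilde w_S\le\sum_{l>l_k}e^{-l\Delta_k/4}\le2e^{-(C'+1)k\Lambda}.$$
Summing over $k$, the models with $l>l_k$ contribute $o_{\mathbb P}(1)$.

From now on $l\le l_k$. Since $k/\Delta_k^2$ increases with $k$ and $\Delta_s=\log n$, we have, uniformly in $k\le s$,
$$k\le l_k=o(k\Lambda),\qquad l_k=o(n),\qquad l_k^2/k\le Cs(\log p/\log n)^2.\tag{9}$$
Thus (8) becomes
$$w_A\le\tilde w_S\exp\Big\{(1+o(1))k\Lambda-(1-o(1))\frac n2\log\Big(1+\frac Qn\Big)\Big\}.\tag{10}$$

#### 5.2.2 Few omitted predictors

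Fix a small $\eta>0$, and consider $k$ with $k\Lambda\le\eta n$. This covers every $k$ when $s\log p=o(n)$. Below, the constants $C$ do not depend on $\eta$, and the $o(\cdot)$ terms are uniform in $k$ and $S$.

By (10) and $\log(1+x)\ge x-x^2/2$,
$$w_A\le\tilde w_S\exp\big\{(1+10\eta)k\Lambda-\tfrac12\min(Q,6k\Lambda)\big\}.\tag{11}$$
Since $\binom sk\le e^{k\Lambda}$ and $\sum_S\mathbb E\tilde w_S=O(1)$, the models with $Q>6k\Lambda$ contribute $o_{\mathbb P}(1)$. We must still bound
$$Z_{S,k}=\sum_{|K|=k}e^{-Q/2}\,\mathbf 1\{Q\le6k\Lambda\}.$$
We split the noise into a part that does not depend on $S$ and a part that depends on $K$ only through a short list. In this way the $s^k$ choices of $K$ are paid for only once, which is what gives the exact constant.

*Step 1: the list.* Suppose $\tilde w_S>0$ and $Q\le6k\Lambda$. Write $H_Ay=X_T\psi+X_{T^c}\gamma$, where $\psi_K=0$ and $\gamma$ is supported on $S$. Write also $P_Sy=\tilde X\hat\gamma$ with $\hat\gamma$ supported on $S$.

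We have $\tilde X(\hat\gamma-\gamma)=(I-H_T)\rho_A$. By (4), $G\gamma$ therefore lies in the ball of radius $\sqrt{6k\Lambda/\zeta}$ about $G\hat\gamma$, within a fixed subspace of dimension at most $l$. Take an $\eta\sqrt{k\Lambda}$-net of this ball by translating a fixed net. It has at most $(C/\eta)^l=e^{o(k\Lambda)}$ points.

By (4), (9) and Lemma 1(b), each net point $x$ has $\|x\|^2\le Ck\Lambda^2$. Hence $J(x)=\{i:|x_i|>\eta\sqrt\Lambda\}$ has at most $Ck\Lambda/\eta^2$ elements. Let $\mathcal F_{S,k}$ be the union over the net of the families $\mathcal F(J(x))$ from Lemma 3. It depends on the data only through $P_Sy$, and
$$|\mathcal F_{S,k}|=e^{o(k\Lambda)}.\tag{12}$$

Given $K$, choose a net point $x$ within $\eta\sqrt{k\Lambda}$ of $G\gamma$, and take the corresponding $K'\in\mathcal F(J(x))$. Since $K\setminus K'$ is disjoint from $J(x)$,
$$|\langle1_{K\setminus K'},G\gamma\rangle|\le2\eta k\sqrt\Lambda.\tag{13}$$

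*Step 2: a test vector.* For a pair $K'\subset K$, define the deterministic vector
$$g=g_{K,K'}=X_TV1_K-v(1_{K'}).$$
For the pair just chosen, Lemmas 2 and 3 give
$$\|g\|^2\le1_K'V1_K+1_{K'}'W1_{K'}\le\varsigma^2,\qquad\text{where }\varsigma^2=(1+\eta)k/\zeta.$$
Moreover $\langle g,X_T\theta\rangle=\langle1_K,\theta\rangle\ge kb$, and
$$\langle g,H_Ay\rangle=\langle1_{K\setminus K'},G\gamma\rangle+\big[\langle1_{K'},G\gamma\rangle-\langle v(1_{K'}),\tilde X\gamma\rangle\big].$$
By (4) and Lemma 1(b), $\|\gamma\|_1^2\le l\|\gamma\|^2\le Cl(l+k)\Lambda\le Cl_k^2\Lambda$. By Lemma 2 and (9), the bracket is at most
$$C\kappa\,l_k\sqrt{k\Lambda}\le C_3\,k\sqrt{\Psi\log p}.$$
This fixes $C_3$. Together with (6) and (13), it gives
$$\langle g,X_T\theta-H_Ay\rangle\ge d,\qquad\text{where }d=k\big\{(1+\delta)b_*-2\eta\sqrt\Lambda\big\}.\tag{14}$$

*Step 3: splitting the noise.* Put
$$\omega_0=\sqrt{2k\{\log(2s)+\eta\Lambda\}},\qquad \omega_1=\sqrt{2(1+2\eta)k\Lambda}\ge\omega_0,\qquad u=\omega_1/\varsigma.$$
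The vector $\rho_A=X_T\theta-H_Ay+\epsilon-z_S$ lies in the span of $X_{T\cup S}$. Expanding $\|\rho_A-uH_{T\cup S}\,g\|^2\ge0$ and using (14), we obtain
$$e^{-Q/2}\le e^{-ud+\omega_1^2/2}\;e^{-u\langle g,\epsilon\rangle}\;E_{S,K'},\tag{15}$$
where
$$E_{S,K'}=\exp\Big\{-u\langle v(1_{K'}),z_S\rangle-\frac{u^2}2\|(I-H_{T\cup S})v(1_{K'})\|^2\Big\}.$$

There are at most $(2s)^k$ pairs $K'\subset K$ with $|K|=k$ and $\|g_{K,K'}\|\le\varsigma$. Summing over all of them,
$$\mathbb E\sum e^{-\omega_0\langle g,\epsilon\rangle/\varsigma}\le(2s)^ke^{\omega_0^2/2}=e^{\omega_0^2-\eta k\Lambda}.$$
So, on an event $\mathcal E'$ with $\mathbb P(\mathcal E')\to1$, this sum is at most $e^{\omega_0^2}$ for every $k$. Raising it to the power $\omega_1/\omega_0\ge1$ gives $\sum e^{-u\langle g,\epsilon\rangle}\le e^{\omega_0\omega_1}$.

The definition of $b_*$ gives $d/\varsigma-\omega_0\ge(1+\delta-C\sqrt\eta)\sqrt{2k\Lambda}$. Summing (15) over $K$, we find that on $\mathcal E'$
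$$Z_{S,k}\le e^{-\omega_1(d/\varsigma-\omega_0)+\omega_1^2/2}\sum_{K'\in\mathcal F_{S,k}}E_{S,K'}\le e^{-(1+2\delta-C\sqrt\eta)k\Lambda}\sum_{K'\in\mathcal F_{S,k}}E_{S,K'}.\tag{16}$$

*Step 4: expectation.* Condition on $P_Sy$ and $\|z_S\|$. This fixes $\tilde w_S$ and $\mathcal F_{S,k}$, while $z_S$ is uniform on a sphere in dimension $\nu-l$. For $x$ in that space, the conditional mean of $e^{\langle x,z_S\rangle}$ is at most $\exp\{\|x\|^2\|z_S\|^2/(2(\nu-l))\}$.

If $\tilde w_S>0$, then $\|z_S\|^2/(\nu-l)\le1+o(1)$. Also $u^2\|v(1_{K'})\|^2\le\omega_1^2$ whenever $|K'|\le k$. Thus each $E_{S,K'}$ has conditional mean at most $e^{o(k\Lambda)}$, and (12) gives
$$\mathbb E\Big[\tilde w_S\sum_{K'\in\mathcal F_{S,k}}E_{S,K'}\Big]\le e^{o(k\Lambda)}\,\mathbb E\tilde w_S.$$
By (11) and (16), the expected contribution of these models on $\mathcal E\cap\mathcal E'$ is at most
$$\sum_{k\ge1}e^{-(2\delta-C\sqrt\eta-o(1))k\Lambda}\sum_S\mathbb E\tilde w_S .$$
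This tends to zero once $\eta$ is small enough.

#### 5.2.3 Many omitted predictors

The case $k\Lambda>\eta n$ occurs only in Theorem 1. Here $x=k/s$ is bounded away from zero, $k\Lambda=(tx+o(1))n$, and $l\le Cs$ by (9).

There are $e^{o(n)}$ such sets $S$, and each $H_{T\cup S}$ has rank $o(n)$. A chi-square tail bound and a union bound give $\max_S\|H_{T\cup S}\,\epsilon\|^2=o_{\mathbb P}(n)$. Assumption 1 gives $\|(I-H_A)X_T\theta\|^2\ge\zeta kb^2\ge\zeta C_2xn$. Hence $Q\ge(\zeta C_2x-o_{\mathbb P}(1))n$ uniformly.

By concavity, $\log(1+\zeta C_2x)\ge x\log(1+\zeta C_2)$. So (10) yields
$$w_A\le\tilde w_S\exp\big\{-xn\big[\tfrac12\log(1+\zeta C_2)-t\big]+o_{\mathbb P}(n)\big\}.$$
The bracket is positive because $\zeta C_2>e^{2t}-1$. There are only $2^s=e^{o(n)}$ sets $K$, and $\sum_S\tilde w_S=O_{\mathbb P}(1)$. These models therefore contribute $o_{\mathbb P}(1)$, which completes the upper bounds. ∎

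### 5.3 Proofs of the lower bounds

We use the following standard fact, obtained from [18] by normalizing the columns of a Gaussian matrix.

**Restricted isometry.** For each $\varepsilon>0$ there is $c_0\in(0,1]$ with the following property. Let $p\ge n$ and $L\log p\le c_0n$, and draw at most $p$ independent uniform unit vectors in a space of dimension at least $n/2$. With probability tending to one, every matrix formed from at most $2L$ of them has its singular values in $[1-\varepsilon,1+\varepsilon]$.

In setting (B) we take $\varepsilon=(1-\zeta)/10$, which fixes $c_0$.

#### 5.3.1 Sharpness of the constants

Let $e_0,e_1,\dots$ be orthonormal, and put $x_j=\sqrt{1-\zeta}\,e_0+\sqrt\zeta\,e_j$. In setting (A), use this for all $j$. In setting (B), use it for $j\in T$, and take the other columns from the fact above, orthogonal to $e_0$ and to the $e_j$ with $j\in T$. Assumption 1 holds in both cases.

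Give $\lceil s/2\rceil$ true coefficients the value $b$ and the rest the value $-b$. Then $\|X_T\theta\|^2=\zeta sb^2+O(b^2)$, so Assumption 2 holds.

*Dropping one predictor.* Suppose $s\to\infty$ and $b\le(1-\delta)b_*$. The least squares estimate under $M_T$ satisfies $\hat\theta-\theta\sim N(0,V)$, where $V=\zeta^{-1}(I-\iota\,1_T1_T')$ and $0\le\iota\le1/s$. Hence the variables $\sqrt\zeta(\hat\theta_i-\theta_i)$ differ from independent standard normals $N_i$ by a common $o_{\mathbb P}(1)$ term.

Let $x=\min\{\sqrt\zeta\,b,\,(1-\delta)\sqrt{2\log s}\}$. Then $s\,\mathbb P(-x\le N_i\le1-x)\to\infty$. With probability tending to one, some $i$ with $\theta_i=b$ therefore has
$$\sqrt\zeta\,|\hat\theta_i|\le(1-\delta)\sqrt{2\Lambda}+2.$$
For $A=T\setminus\{i\}$ we have $Q=\hat\theta_i^2/V_{ii}$. By (2) and (7),
$$w_A\ge c\exp\{\Lambda-(1+o_{\mathbb P}(1))Q/2\}\to\infty.$$
This proves Theorems 2(ii) and 3(ii), and also Theorem 1(ii) when $\zeta C_2<8t$.

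*Dropping all predictors.* In Theorem 1, take $b^2=C_2n/s$, so that $r_T\to1/(1+\zeta C_2)$. By (1) and (2),
$$\log w_\emptyset\ge s\log(cp)+\frac{\nu-1}2\log r_T=n\Big\{t-\frac12\log(1+\zeta C_2)+o_{\mathbb P}(1)\Big\}.$$
This diverges when $\zeta C_2<e^{2t}-1$, which completes Theorem 1(ii).

*Arbitrary procedures.* This is the usual argument for the sequence model [9]. Fix the positions of the negative coefficients, and place the positive ones uniformly at random among the remaining positions. The Bayes rule for exact recovery selects the $\lceil s/2\rceil$ largest values of $\langle y,e_j\rangle$ among those positions.

The smallest signal coordinate is $\sqrt\zeta\,b-(1+o_{\mathbb P}(1))\sqrt{2\log n}$, and the largest null coordinate is $(1+o_{\mathbb P}(1))\sqrt{2\log n}$. If $\zeta C_2<8t$, the Bayes rule thus succeeds with probability tending to zero. This proves Theorem 1(iii). ∎

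#### 5.3.2 Proof of Theorem 3(iii)

Set $k=\min\{s,\lceil L/D\rceil\}$ and $l=\lfloor\min\{L,kD\}/8\rfloor$. If $sD\le L$, then $k=s$ and $l\sim sD/8$. Otherwise $l\sim L/8$ and $L/k\ge\min\{L,D\}/2$. In both cases
$$l/k\to\infty,\qquad s+l\le L,\qquad l^2/(kL)\ge c\Psi_0.\tag{17}$$

Define $\tau\in(0,1)$ and $\Sigma$ by
$$(1-\tau^2)^{-(\nu-1)/2}=\frac p{n^2},\qquad \Sigma=\tau\sum_{i=0}^{l-1}(1-\tau^2)^{i/2}.$$
Then $\tau^2\asymp\log p/n\to0$, $\;(1-\tau^2)^l\ge c$, and $\nu\Sigma^2\asymp l^2\log p$.

*The design.* Let the true columns be orthonormal. Fix $K\subset T$ of size $k$, and put $\bar x=k^{-1/2}\sum_{i\in K}x_i$. For $j\notin T$, let
$$x_j=\sqrt\varrho\,\bar x+\sqrt{1-\varrho}\,u_j,\qquad\text{where }\frac\varrho{1-\varrho}=\frac{kb^2}{\nu\Sigma^2}.$$
The $u_j$ are independent uniform unit vectors orthogonal to the true columns.

By (17), $kb^2=O(n)$, and $\varrho\le\varepsilon^2/(2L)$ if $c_1\le1$ is small enough. Replacing the $u_j$ by the $x_j$ then changes any matrix of at most $2L$ columns by at most $2\varepsilon$ in operator norm, on the restricted isometry event. The singular values lie in $[1-3\varepsilon,1+3\varepsilon]$, so the eigenvalues lie in $[\zeta,2-\zeta]$.

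*The competing model.* We approximate the noise in stages, as in the sparse regression encoder of [19]. Choose $l$ disjoint groups in $T^c$, each of size at least $p/(2n)$. Put $z_0=(I-H_T)\epsilon$ and $R_i=\|z_0\|(1-\tau^2)^{i/2}$. At stage $i$, pick $j_i$ in group $i$ with $\langle u_{j_i},z_{i-1}\rangle\ge\tau\|z_{i-1}\|$, and set
$$z_i=z_{i-1}-\tau R_{i-1}u_{j_i}.$$

The area of a spherical cap is at least that of its base. So, given the past, each member of the group qualifies independently with probability at least $cn^{-1/2}(1-\tau^2)^{(\nu-1)/2}=cn^{3/2}/p$. All stages succeed with probability at least $1-le^{-c\sqrt n}$.

By induction, $\|z_i\|\le R_i$. Indeed,
$$\|z_i\|^2\le\|z_{i-1}\|^2-2\tau^2R_{i-1}\|z_{i-1}\|+\tau^2R_{i-1}^2 .$$
The right side is convex in $\|z_{i-1}\|\in[0,R_{i-1}]$, and it is at most $R_i^2$ at both endpoints because $\tau^2\le1/2$.

Let $A=(T\setminus K)\cup\{j_1,\dots,j_l\}$, which has size at most $L$. Fit $y$ by
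$$H_{T\setminus K}\,y+(1-\varrho)^{-1/2}\sum_{i=1}^l\tau R_{i-1}x_{j_i}.$$
By the choice of $\varrho$, the residual is
$$b\sqrt k\Big(1-\frac{\|z_0\|}{\sqrt\nu}\Big)\bar x+H_K\epsilon+z_l.$$
The first two terms are orthogonal to $z_l$, and their squared norms are $O_{\mathbb P}(1)$ and $O_{\mathbb P}(k)$. Hence
$$\mathrm{RSS}_A\le(1-\tau^2)^l\,\mathrm{RSS}_T+O_{\mathbb P}(k).$$

*The odds.* Since $b^2\le n$ and $s=o(n)$, we have $r_T\ge1/n$ with probability tending to one. By (1) and (2),
$$w_A=\frac{\phi(s+l-k)}{\phi(s)}\,r_T^{(l-k)/2}\Big(\frac{\mathrm{RSS}_T}{\mathrm{RSS}_A}\Big)^{(\nu+k-l-1)/2}\ge\Big(\frac c{pn}\Big)^{l-k}\Big(\frac{cp}{n^2}\Big)^le^{-O_{\mathbb P}(k)}.$$
Since $l\le kD/8$,
$$\log w_A\ge k\log p-4l\log n-O_{\mathbb P}(k)\ge\tfrac12k\log p-O_{\mathbb P}(k).$$
Thus, with probability tending to one over the design and the noise, the eigenvalue bounds hold and $\Pr(M_T\mid y)\le p^{-1/4}$. By Fubini's theorem, some deterministic sequence of designs has the required properties. ∎
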